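# Estimation of Subgraph Densities from Two Noisy Networks: A Sharp Spectral Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the edges of a fixed network are recorded with unknown Type I and Type II error rates. Chang, Kolaczyk and Yao showed that three independent replicates yield asymptotically normal estimators of its subgraph densities. We determine when two are enough. Let the network have $p$ vertices and edge density $\delta$, let $\rho$ be the spectral norm of its centered adjacency matrix, and let $R$ be the maximal correlation between an edge indicator and its two measurements. Uniformly consistent estimation from two replicates has a sharp threshold at $\rho=(R+R^{-1})\sqrt{\delta(1-\delta)p}$. Above the threshold, one polynomial-time procedure estimates both error rates and every subgraph density at the minimax rate $1/\rho$. It needs neither covariates nor a model for the network. For dense networks bounded away from quasirandomness, this is the rate previously obtained from three replicates. When $\rho\gg\sqrt p\log p$, we also prove asymptotic normality, with a closed-form standard error.

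## 1 Introduction

Edge, two-star and triangle densities are among the first numbers computed from a network data set. When some recorded edges are spurious and some true edges are missed, these numbers are biased (Balachandran, Kolaczyk and Viles, 2017). Removing the bias requires the two error rates, which are usually learned by measuring the network again. Each replicate may cost another survey, scan or experiment, so it matters how many are needed.

Our starting point is Chang, Kolaczyk and Yao (2022), who treat the true network as fixed. They use two replicates when one error rate is known, and three when neither is. Their main result, Theorem 5, gives asymptotically normal estimators of subgraph densities at rate $N^{-1/2}$, where $N$ is the number of vertex pairs. MacDonald and Kolaczyk (2026) extend the theory to evolving networks, and also require at least three observations. The reason is that two replicates supply only two free edgewise moments, while there are three unknowns.

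Additional information can remove this obstacle. Hui and Walter (1980) identified the error rates of two diagnostic tests from two known populations with different prevalences. Lewbel, Qu and Tang (2025), whose work is the closest to ours in this respect, identify link misclassification rates from two network measurements and a covariate that shifts link probabilities. Other authors assume a block model (Le, Levin and Levina, 2018; Peixoto, 2018). The setting of Chang et al. provides no populations, covariates or model.

We show that the third replicate can nevertheless be dropped once the network is slightly less regular than an Erdős–Rényi graph. We find the exact constant in this statement and the minimax rate beyond it. We also prove a two-replicate counterpart of the central limit theorem of Chang et al. The main construction turns a statistic that distinguishes the data from independent noise into weights for an estimating equation.

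Several ingredients are borrowed. The weights come from Lindeberg's replacement scheme, used in the way that A. C. Yao (1982) turns a distinguisher into a predictor. Transforming entries before computing a spectrum, and second moment lower bounds, are familiar from random models with a planted signal (Banks et al., 2016; Perry et al., 2018). Our equation for outlying eigenvalues is of the kind studied by Capitaine et al. (2011). The new difficulty is to reach the threshold for every deterministic network, whatever its other eigenvalues and its eigenvectors, with noise variances that depend on the network.

Section 2 sets out the problem. Section 3 gives the lower bounds and the estimators of the error rates and edge density. Section 4 treats general subgraphs. Section 5 evaluates the threshold in examples, and Section 6 discusses limitations. Proofs are in the supplementary material.

## 2 Notation, assumptions, and problem statement

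### 2.1 Noisy networks

Let $\mathbf A$ be the adjacency matrix of a fixed simple undirected graph on $\{1,\dots,p\}$. We index its $N=p(p-1)/2$ vertex pairs by $e=\{i,j\}$, and identify arrays $(x_e)$ with symmetric matrices having zero diagonal. The edge density is $\delta=N^{-1}\sum_eA_e$. We observe two binary arrays $\mathbf Y$ and $\mathbf Y_*$.

**Assumption 1.** The $2N$ variables $Y_e,Y_{e,*}$ are independent. Both $Y_e$ and $Y_{e,*}$ equal one with probability $\alpha$ if $A_e=0$, and with probability $1-\beta$ if $A_e=1$. The triple $(\alpha,\beta,\delta)$ belongs to a fixed nonempty open set $\Theta$ whose closure lies in $\{\alpha>0,\ \beta>0,\ \alpha+\beta<1,\ 0<\delta<1\}$.

This assumption is in force throughout. All parameters are unknown and may vary with $p$. Write
$$a=\alpha,\quad b=1-\beta,\quad \kappa=b-a,\quad t=a+b,\quad \mu=a+\kappa\delta,\quad \sigma^2=\delta(1-\delta).$$
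The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letters $c$ and $C$ denote positive constants free of $p$.

### 2.2 Subgraph density

A subgraph pattern $H$ consists of $k\ge1$ distinct pairs $e_1,\dots,e_k$ from a fixed finite set $V_H$, with marks $\tau_1,\dots,\tau_k\in\{0,1\}$. Define the multilinear polynomial
$$C_H(\mathbf x)=\frac{(p-|V_H|)!}{p!}\sum_{\iota}\prod_{\ell=1}^kx_{\iota(e_\ell)}^{\tau_\ell}\big(1-x_{\iota(e_\ell)}\big)^{1-\tau_\ell},$$
where $\iota$ runs over the injections of $V_H$ into $\{1,\dots,p\}$. The estimand is $C_H=C_H(\mathbf A)$. This covers both induced and non-induced subgraphs, and a single edge gives $C_H=\delta$.

### 2.3 Irregularity and reliability

Put $B_e=A_e-\delta$ and $\rho=\|\mathbf B\|$. We always have $\sigma\sqrt{p-1}\le\rho\le p$. A typical Erdős–Rényi graph has $\rho\sim2\sigma\sqrt p$, and $\rho=o(p)$ is quasirandomness in the sense of Chung, Graham and Wilson (1989). Since $\rho\ge\|\mathbf B\mathbf 1\|/\sqrt p$, the standard deviation of the degrees is a lower bound for $\rho$.

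The counts $S_e=Y_e+Y_{e,*}$ are sufficient. The law of $S_e$ is $P_0=\mathrm{Bin}(2,a)$ if $A_e=0$ and $P_1=\mathrm{Bin}(2,b)$ if $A_e=1$. With $\pi=(1-\delta)P_0+\delta P_1$, this reads
$$\mathbb P(S_e=s)=\pi(s)+B_e\{P_1(s)-P_0(s)\}.\tag{1}$$
Define $R\in(0,1)$ by
$$R^2=\sigma^2\sum_{s=0}^2\frac{\{P_1(s)-P_0(s)\}^2}{\pi(s)}.\tag{2}$$
It is the largest correlation between $A_e$ and a function of $S_e$ when $e$ is drawn uniformly. For real $\varepsilon$, consider the class
$$\mathcal M_p(\varepsilon)=\big\{(\alpha,\beta,\mathbf A):\ (\alpha,\beta,\delta)\in\Theta,\ \ \rho\ge(R+R^{-1}+\varepsilon)\,\sigma\sqrt p\big\}.$$

## 3 Inference for edge density

### 3.1 Difficulty of estimation from two replicates

We begin with the limits on any procedure. The infima below are over all estimators, randomized or not.

**Theorem 1.** *Let $\psi$ be $\alpha$, $\beta$, or any subgraph density $C_H$.*

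*(i) For each $\varepsilon<0$ there is $d>0$ such that, with two replicates,*
$$\liminf_{p\to\infty}\ \inf_{\hat\psi}\ \sup_{\mathcal M_p(\varepsilon)}\mathbb P(|\hat\psi-\psi|\ge d)\ge\tfrac12.$$

*(ii) For each $\varepsilon>0$ there are $c_0,d>0$ such that, with two replicates and any sequence $r$ satisfying $\sqrt p\le r\le c_0p$,*
$$\liminf_{p\to\infty}\ \inf_{\hat\psi}\ \sup_{\mathcal M_p(\varepsilon)\cap\{\rho\ge r\}}\mathbb P(|\hat\psi-\psi|\ge d/r)\ge\tfrac14.$$

*(iii) With one replicate, the conclusion of (i) holds even over the class $\{\rho\ge c_0p\}$, for some $c_0,d>0$.*

### 3.2 Estimation of unknown error rates

#### 3.2.1 A weighted estimating equation

Let $X_e=S_e/2$ and $Q_e=Y_eY_{e,*}$, and use a bar for averages over pairs. The variable
$$h_e=Q_e-tX_e+ab$$
has mean $(\mathbb EX_e-a)(\mathbb EX_e-b)=0$, whatever the value of $A_e$. Given weights $w_e$, this suggests the instrumental variable estimator
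$$\hat t=\frac{\sum_ew_e(Q_e-\bar Q)}{\sum_ew_e(X_e-\bar X)}.\tag{3}$$
Let $\hat a<\hat b$ be the roots of $x^2-\hat tx+\hat t\bar X-\bar Q$, and set
$$\hat\alpha=\hat a,\qquad\hat\beta=1-\hat b,\qquad\hat\delta=\frac{\bar X-\hat a}{\hat b-\hat a}.\tag{4}$$
Here and below, an estimator is set to zero if its construction fails.

Useful weights must be correlated with $B_e$, but must not use $S_e$ itself. We build them from the other pairs.

#### 3.2.2 Construction of the weights

Let $m(z)=(2\pi)^{-1}\int_{-2}^2(z-x)^{-1}\sqrt{4-x^2}\,dx$ be the Stieltjes transform of the semicircle law. For a symmetric $p\times p$ matrix $\mathbf M$, put
$$\Delta(\mathbf M,z)=\Big\{\frac1p\sum_{j=1}^p\big|(z-\mathbf M)^{-1}_{jj}-m(z)\big|^2\Big\}^{1/2}$$
and
$$\Phi(\mathbf M)=(\|\mathbf M\|-2)_++p^{-1/2}\|\mathbf M\mathbf 1\|_\infty+\max_{0\le l\le p}\Delta\big(\mathbf M,\mathrm i(1+l/p)\big),\tag{5}$$
where $l$ is an integer and $\mathrm i=\sqrt{-1}$. Each term measures a departure from the behavior of a matrix of standardized independent noise. The weights are obtained in four steps.

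1. Round the empirical frequencies of $S_e=1$ and $S_e=2$ down to multiples of $p^{-3/4}$, and give the remaining mass to $0$. Call the resulting law $\tilde\pi$.
2. The functions on $\{0,1,2\}$ with mean zero and variance one under $\tilde\pi$ form a circle in $L^2(\tilde\pi)$. Let $\mathcal F$ consist of $p$ equally spaced points on it. For $\mathbf x\in\{0,1,2\}^N$, let $\mathbf M_f(\mathbf x)$ have entries $f(x_e)/\sqrt p$ and zero diagonal, and define
$$F(\mathbf x)=\sqrt p\,\max_{f\in\mathcal F}\Phi\{\mathbf M_f(\mathbf x)\}.$$
3. Independently draw synthetic counts $\tilde S_e\sim\tilde\pi$ and times $U_e\sim\mathrm{Uniform}(0,1)$. Let $\varphi_e(s)$ be the value of $F$ at the array that equals $s$ at $e$, equals $S_{e'}$ where $U_{e'}<U_e$, and equals $\tilde S_{e'}$ where $U_{e'}>U_e$.
4. Put $W_{e,s}=\varphi_e(s)-\varphi_e(0)$ for $s=1,2$. Take $w_e=W_{e,s}$ for the $s$ that maximizes $|\sum_eW_{e,s}(X_e-\bar X)|$.

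The procedure takes polynomially many arithmetic operations and uses no knowledge of $\Theta$, $\varepsilon$ or $\rho$.

**Theorem 2.** *For every $\varepsilon>0$, the estimators (4) with these weights satisfy*
$$|\hat\alpha-\alpha|+|\hat\beta-\beta|+|\hat\delta-\delta|=O_p(1/\rho)$$
*uniformly over $\mathcal M_p(\varepsilon)$.*

## 4 Inference for higher-order subgraph densities

### 4.1 Point estimation with unknown error rates

We apply the debiasing formula of Chang et al. (2022) to the averaged replicates. Let
$$T(\mathbf x;a,b)=C_H\Big(\Big(\frac{x_e-a}{b-a}\Big)_e\Big),\qquad\widehat C_H=T(\mathbf X;\hat a,\hat b).\tag{6}$$

**Theorem 3.** *With the weights of Section 3.2.2, for every $H$ and every $\varepsilon>0$,*
$$\lim_{x\to\infty}\ \limsup_{p\to\infty}\ \sup_{\mathcal M_p(\varepsilon)}\mathbb P\big(\rho\,|\widehat C_H-C_H|>x\big)=0.$$

**Remark 1.** Together with Theorem 1 and the three-replicate results of Chang et al., this determines the least number of replicates that permits uniformly consistent estimation over $\mathcal M_p(\varepsilon)$. It is two for every $\varepsilon>0$ and three for every $\varepsilon<0$. The rate $1/\rho$ is optimal by Theorem 1(ii), and is of order $N^{-1/2}$ when $\rho\ge cp$.

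### 4.2 Interval estimation with unknown error rates

A little further above the threshold, simpler weights suffice and give a normal limit. Let $\eta=1/\log p$, and draw independent indicators $J_e\sim\mathrm{Bernoulli}(\eta)$. Call $e$ a pilot pair if $J_e=1$, and let $\bar X_J$ be the mean of $X_e$ over pilot pairs. Let $\mathbf u$ be a unit eigenvector of the matrix $(J_e(X_e-\bar X_J))_e$ for an eigenvalue of largest modulus. Set
$$w_e=(1-J_e)(u_iu_j-\bar u),\qquad e=\{i,j\},\tag{7}$$
where $\bar u$ is the mean of $u_iu_j$ over non-pilot pairs. Thus $\sum_ew_e=0$.

Let $K_e$, $T_a$ and $T_b$ be the partial derivatives of $T$ with respect to $x_e$, $a$ and $b$, evaluated at $(\mathbb E\mathbf X;a,b)$. Put
$$\chi=\delta T_a+(1-\delta)T_b,\qquad D=\kappa\sum_ew_eB_e,\qquad L_e=\frac{\chi w_e}{D}+\frac{T_b-T_a}{\kappa N},$$
$$\Omega_e(q)=\tfrac12q(1-q)\{K_e+(2q-t)L_e\}^2+q^2(1-q)^2L_e^2,$$
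and
$$\phi^2=\sum_e\{(1-A_e)\Omega_e(a)+A_e\Omega_e(b)\}.\tag{8}$$
To obtain the estimator $\hat\phi^2$, evaluate the derivatives at $(\mathbf X;\hat a,\hat b)$ instead. Then replace $(a,b,\delta)$ by $(\hat a,\hat b,\hat\delta)$, $D$ by $\hat D=\sum_ew_eX_e$, and $A_e$ by $(X_e-\hat a)/(\hat b-\hat a)$.

**Theorem 4.** *Suppose that $\rho/(\sqrt p\log p)\to\infty$, and use the weights (7). Then $\widehat C_H-C_H=O_p(1/\rho)$ and $\hat\phi^2=O_p(\rho^{-2})$. If also $(\rho\phi)^{-1}=O_p(1)$, then*
$$(\widehat C_H-C_H)/\hat\phi\ \to_d\ \mathcal N(0,1).$$
*The last condition holds whenever $|\chi|\ge c$. In particular, it holds for the edge density, and for every $H$ with $\tau_1=\dots=\tau_k=1$ and $C_H\ge c$.*

Under these conditions, $\widehat C_H\pm1.96\,\hat\phi$ is an asymptotic 95% confidence interval. No bootstrap is required.

## 5 Numerical illustration

The table evaluates (2) at two simulation settings of Chang et al. (2022), and at their estimates for an *E. coli* coexpression network.

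| | $\alpha$ | $\beta$ | $\delta$ | $R$ | $R+R^{-1}$ |
|---|---|---|---|---|---|
| Simulation setting | 0.05 | 0.05 | 0.1 | 0.937 | 2.004 |
| Simulation setting | 0.05 | 0.20 | 0.1 | 0.820 | 2.039 |
| Gene network | 0.024 | 0.232 | 0.067 | 0.829 | 2.035 |

Each threshold is within 2% of the Erdős–Rényi value $2$. The gene network has $p=153$ and an estimated 25,248 two-stars, which corresponds to a degree standard deviation of about $15.4$. At these estimates $\rho/(\sigma\sqrt p)\ge4.9$, more than twice the threshold. This calculation locates the example relative to the threshold, but does not measure finite-sample accuracy.

## 6 Discussion

The structure of a network can take the place of a third measurement, even when nothing about that structure is known in advance. The threshold is sharp in the minimax sense for classes defined by $\rho$. Particular families below it may still be estimable, and the boundary case $\varepsilon=0$ is not settled here.

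Normal limits are proved only beyond a logarithmic factor above the threshold. Like Chang et al., we work with dense networks and homogeneous independent errors. Unlike them, we also keep both error rates away from zero. Finally, the weights of Section 3.2.2 are expensive to compute, and (7) is the practical choice when $\rho$ is large.

## Supplementary Material

We use three known results. Write $\mathrm{osc}_e f(\mathbf x)$ for the range of $f$ when only the coordinate $x_e$ varies.

**(F1)** For independent coordinates, $\mathrm{Var}f\le\mathbb E\sum_e(\mathrm{osc}_ef)^2$. A convex 1-Lipschitz function of independent variables, each confined to an interval of length $l$, has variance at most $l^2$ (Boucheron, Lugosi and Massart, 2013, Chapter 3).

**(F2)** Let $\mathbf M$ be symmetric with zero diagonal and independent centered entries of variance $1/p$, bounded by $C/\sqrt p$. Then $(\|\mathbf M\|-2)_+\to0$ and $\Delta(\mathbf M,z)\to0$ in probability, for each $z\in\mathcal I=\{\mathrm iy:1\le y\le2\}$ (Erdős, Yau and Yin, 2012). The convention for the diagonal is immaterial, since a diagonal of the same size has norm $O(p^{-1/2})$.

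**(F3)** A symmetric matrix with independent, centered, uniformly bounded entries of variance at most $\eta$ has norm $O_p(\sqrt{\eta p}+\sqrt{\log p})$ (Bandeira and van Handel, 2016).

Resolvents have norm at most one on $\mathcal I$. Hence $\Delta$ is 2-Lipschitz in $z\in\mathcal I$, and
$$|\Delta(\mathbf M,z)-\Delta(\mathbf M',z)|\le p^{-1/2}\|\mathbf M-\mathbf M'\|_F.\tag{S.1}$$
In particular, $\Phi$ is 3-Lipschitz in the spectral norm.

### Useful lemmas

**Lemma 1.** *Fix $\tilde\pi$ with all atoms at least $c$. Let $\mathbf x$ have independent coordinates, each taking every value in $\{0,1,2\}$ with probability at least $c$. Then $\mathbb E\sum_e\{\mathrm{osc}_eF(\mathbf x)\}^2\le C$.*

*Proof.* We first show that for each symmetric $\mathbf M$ there is a real matrix $\boldsymbol\Gamma$ with $\|\boldsymbol\Gamma\|_F\le3$ such that, for all symmetric $\mathbf E$,
$$\Phi(\mathbf M+\mathbf E)\ge\Phi(\mathbf M)+\mathrm{tr}(\boldsymbol\Gamma\mathbf E)-p^{-1/2}\|\mathbf E\|_F^2.\tag{S.2}$$
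The first two terms of (5) are convex and 1-Lipschitz in the Frobenius norm, so for them we take subgradients.

For the third term, fix a maximizing $z$, and put $\mathbf G=(z-\mathbf M)^{-1}$ and $\mathbf G'=(z-\mathbf M-\mathbf E)^{-1}$. Choose a complex diagonal $\mathbf D$ with $\|\mathbf D\|_F=1$ and $\sqrt p\,\Delta(\mathbf M,z)=\mathrm{Re}\,\mathrm{tr}\{\mathbf D(\mathbf G-m(z))\}$. Since $\mathbf G'=\mathbf G+\mathbf{GEG}+\mathbf{GEGEG}'$,
$$\sqrt p\,\Delta(\mathbf M+\mathbf E,z)\ge\mathrm{Re}\,\mathrm{tr}\{\mathbf D(\mathbf G'-m(z))\}\ge\sqrt p\,\Delta(\mathbf M,z)+\mathrm{Re}\,\mathrm{tr}(\mathbf{GDGE})-\|\mathbf E\|_F^2.$$
As $\|\mathbf{GDG}\|_F\le1$, this proves (S.2).

Apply (S.2) at $\mathbf M_f(\mathbf x)$, for an $f$ attaining the maximum in $F(\mathbf x)$. The functions in $\mathcal F$ are uniformly bounded, so changing $x_e$ alters two entries by $O(p^{-1/2})$. The largest decrease $d_e(\mathbf x)$ in $F$ caused by changing $x_e$ is therefore at most $C(|\Gamma_{ij}|+|\Gamma_{ji}|+1/p)$. Thus $\sum_ed_e(\mathbf x)^2\le C$ for every $\mathbf x$.

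Given the other coordinates, $x_e$ maximizes $F$ with probability at least $c$, and then $d_e=\mathrm{osc}_eF$. Hence $\mathbb E(\mathrm{osc}_eF)^2\le c^{-1}\mathbb Ed_e^2$, and we sum over $e$. $\square$

**Lemma 2.** *Let $\mathbf M$ be symmetric with zero diagonal and independent entries bounded by $C/\sqrt p$, with variances $V_{ij}$. Suppose that*

*(a) $\mathbb E\mathbf M$ has an eigenvalue $\ell_p\to\ell<\infty$;*

*(b) $\max_i|\sum_jV_{ij}-\nu|\to0$ for a constant $\nu$;*

*(c) $\mathbb E\Delta(\mathbf M,z)\to0$ for each $z\in\mathcal I$.*

*If $\ell+\nu>2$, then $z-\ell-\nu m(z)$ has a unique zero $z_0\in(2,\infty)$, and $\|\mathbf M\|\ge z_0-o_p(1)$.*

*Proof.* On $(2,\infty)$ the function increases from $2-\ell-\nu<0$ to infinity, which gives $z_0$.

Let $\mathbf v$ be a unit eigenvector for $\ell_p$. Fix $z\in\mathcal I$, and put $\mathbf Z=\mathbf M-\mathbb E\mathbf M$, $\mathbf G=(z-\mathbf M)^{-1}$ and $\mathbf y=\mathbf{Gv}$. Then $\|\mathbf y\|\le1$ and
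$$(z-\ell_p)\,\mathbf v^{\mathsf T}\mathbf y=1+\sum_{i\ne j}v_iZ_{ij}y_j.\tag{S.3}$$
For a given pair, let $\mathbf E$ have ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. The resolvent $\mathbf G_0$ of $\mathbf M-Z_{ij}\mathbf E$ is independent of $Z_{ij}$, and
$$\mathbf y=\mathbf G_0\mathbf v+Z_{ij}\mathbf G_0\mathbf E\mathbf G_0\mathbf v+Z_{ij}^2\mathbf G_0\mathbf E\mathbf G_0\mathbf E\mathbf y.$$
Also $\|\mathbf G-\mathbf G_0\|\le C/\sqrt p$ and $\|\mathbf y-\mathbf G_0\mathbf v\|\le C(|y_i|+|y_j|)/\sqrt p$. Consequently
$$\mathbb E(Z_{ij}y_j)=V_{ij}\,\mathbb E(G_{jj}y_i+G_{ij}y_j)+O(p^{-3/2})\,\mathbb E(|y_i|+|y_j|).$$

Multiply by $v_i$ and sum. The remainders contribute $O(p^{-1/2})$, because $\sum_{i,j}|v_i|(|y_i|+|y_j|)\le2p$. The terms in $G_{ij}$ contribute at most $C\,\mathbb E\|\mathbf G\|_F/p=O(p^{-1/2})$. Finally, by (b),
$$\max_i\Big|\sum_jV_{ij}G_{jj}-\nu m(z)\Big|\le C\Delta(\mathbf M,z)+o(1).$$
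Thus (c) and (S.3) give
$$\{z-\ell-\nu m(z)\}\,\mathbb E(\mathbf v^{\mathsf T}\mathbf G\mathbf v)\to1,\qquad z\in\mathcal I.\tag{S.4}$$

By (F1), $\mathrm{Var}\|\mathbf M\|=O(1/p)$. If the conclusion fails, then $\mathbb E\|\mathbf M\|\le x$ along a subsequence, for some $x\in(2,z_0)$. The expected spectral measure of $\mathbf M$ at $\mathbf v$ then has a subsequential weak limit supported on $[-x,x]$. Its Stieltjes transform $\Lambda$ is analytic on the connected set $\mathbb C\setminus[-x,x]$. By (S.4), $\{z-\ell-\nu m(z)\}\Lambda(z)=1$ on $\mathcal I$, and hence on that whole set. Taking $z=z_0$ gives a contradiction. $\square$

**Lemma 3.** *Consider models in $\mathcal M_p(\varepsilon)$, with $\varepsilon>0$, along which $(\alpha,\beta,\delta)$ converges and $\lambda=\rho/(\sigma\sqrt p)$ has a finite or infinite limit. Let $\tilde\pi=\pi+O(p^{-3/4})$ be deterministic. Then $F(\tilde{\mathbf S})=o_p(\sqrt p)$, and $\mathbb P\{F(\mathbf S)\ge c\rho\}\to1$ for some $c>0$.*

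*Proof.* For a single $f$ on the circle and a single $z$, the three terms in $\Phi\{\mathbf M_f(\tilde{\mathbf S})\}$ are $o_p(1)$. This follows from (F2) for the first and third terms, and from Hoeffding's inequality for the second. The map $f\mapsto\mathbf M_f(\tilde{\mathbf S})$ is linear on the two-dimensional space of centered functions, and has norm $O_p(1)$ by (F2). Finite nets in $f$ and $z$ therefore make the convergence uniform, which proves the first claim.

Now let
$$g(s)=\pm\frac{\sigma\{P_1(s)-P_0(s)\}}{R\,\pi(s)},\qquad\mathbf M=\mathbf M_g(\mathbf S).$$
The function $g$ is bounded, with mean zero and variance one under $\pi$. By (1) and (2), $\mathbb E\mathbf M=\pm R\mathbf B/(\sigma\sqrt p)$. Choose the sign so that $R\lambda$ is an eigenvalue of $\mathbb E\mathbf M$.

Some $f\in\mathcal F$ has $\|f-g\|_\infty\le Cp^{-3/4}$, so $F(\mathbf S)\ge\sqrt p\,\Phi(\mathbf M)-Cp^{1/4}$. Moreover $\mathrm{Var}F(\mathbf S)\le C$, by Lemma 1 and (F1). It is thus enough to prove that $\liminf\mathbb E\Phi(\mathbf M)/\lambda>0$.

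If $\lambda\to\infty$, this follows from Jensen's inequality, which gives $\mathbb E\Phi(\mathbf M)\ge R\lambda-2$. Otherwise, suppose that $\mathbb E\Phi(\mathbf M)\to0$ along a subsequence. We check the conditions of Lemma 2.

Condition (a) holds with $\ell=\lim R\lambda$. Condition (c) follows from the third term of (5) and the Lipschitz property in $z$. For (b), Jensen's inequality applied to the second term of (5) gives $\max_i|\sum_jB_{ij}|=o(p)$. The quantity
$$pV_{ij}=\mathbb Eg(S_e)^2-R^2B_e^2/\sigma^2$$
is a bounded function of $A_e$, with average $1-R^2$ over pairs. It therefore equals $1-R^2+c'B_e$ for a bounded number $c'$ not depending on $e$. So (b) holds with $\nu=\lim(1-R^2)$.

The definition of $\mathcal M_p(\varepsilon)$ gives
$$R\lambda+1-R^2\ge2+R\varepsilon.$$
Lemma 2 yields $\|\mathbf M\|\ge z_0-o_p(1)$ with $z_0>2$. This contradicts $\mathbb E(\|\mathbf M\|-2)_+\to0$. $\square$

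Write $\mathring X_e=X_e-\mathbb EX_e$, and let $\hat K_e,\hat T_a,\hat T_b$ be the derivatives of $T$ at $(\mathbf X;\hat a,\hat b)$.

**Lemma 4.** *We have $\max_e|K_e|=O(p^{-2})$ and $T_a,T_b=O(1)$. If $\hat t-t=O_p(1/\rho)$, then $\hat a-a$, $\hat b-b$, $\hat\delta-\delta$ and $\widehat C_H-C_H$ are all $O_p(1/\rho)$, and*
$$\widehat C_H-C_H=\sum_eK_e\mathring X_e+\chi(\hat t-t)+\frac{T_b-T_a}{\kappa}\,\bar h+o_p(1/\rho).\tag{S.5}$$
*Furthermore, $\hat T_a-T_a$ and $\hat T_b-T_b$ are $o_p(1)$, and $\sum_e(\hat K_e-K_e)^2=o_p(p^{-2})$.*

*Proof.* The polynomial defining $\hat a$ and $\hat b$ equals
$$(x-a)(x-b)-(\hat t-t)(x-\bar X)-\bar h.$$
Both $\bar h$ and $\bar X-\mu$ are $O_p(1/p)$, while $\kappa\ge c$ and $c\sqrt p\le\rho\le p$. Expanding the two simple roots gives
$$\hat a-a=\delta(\hat t-t)-\frac{\bar h}\kappa+O_p(\rho^{-2}),\qquad\hat b-b=(1-\delta)(\hat t-t)+\frac{\bar h}\kappa+O_p(\rho^{-2}).\tag{S.6}$$

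Let $\partial_e$ denote differentiation in $x_e$. Counting injections shows that, for $\mathbf x\in[0,1]^N$ and parameters near $(a,b)$, the function $T$ and its first two parameter derivatives are $O(1)$. Applying $\partial_e$ to any of these gives $O(p^{-2})$. Also $\partial_e^2T=0$, and for $e\ne e'$ the derivative $\partial_e\partial_{e'}T$ is $O(p^{-3})$ if the pairs meet and $O(p^{-4})$ otherwise.

By multilinearity, expectations of $T$ and its derivatives at $(\mathbf X;a,b)$ are their values at $(\mathbb E\mathbf X;a,b)$. In particular, $\mathbb ET(\mathbf X;a,b)=C_H$. By (F1),
$$\mathbb E\{\partial_eT(\mathbf X;a,b)-K_e\}^2\le Cp^{-5}.\tag{S.7}$$
A second application of (F1), using (S.7), shows that the centered variable $T(\mathbf X;a,b)-C_H-\sum_eK_e\mathring X_e$ has variance $O(p^{-3})$. Similarly, the parameter derivatives at $(\mathbf X;a,b)$ differ from $T_a$ and $T_b$ by $O_p(1/p)$.

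Taylor expansion in $(a,b)$ and (S.6) now give (S.5), whose right side is $O_p(1/\rho)$. The edge density is a special case. The last assertions follow from (S.7) and the derivative bounds. $\square$

### Proof of Theorem 1

Fix a point of $\Theta$, with its values of $\mu$ and $\omega=\kappa\sigma$. For $y$ near its edge density, define
$$a_y=\mu-\omega\sqrt{y/(1-y)},\qquad b_y=\mu+\omega\sqrt{(1-y)/y}.$$
The distribution with masses $1-y$ at $a_y$ and $y$ at $b_y$ has mean $\mu$ and variance $\omega^2$. Hence $\pi$ is the same for all the triples $(a_y,1-b_y,y)$. Write $R_y,\sigma_y,\kappa_y$ for the other quantities attached to these triples.

According to the estimand, let $\psi_0(y)$ be $a_y$, $1-b_y$ or $y^{\sum\tau_\ell}(1-y)^{k-\sum\tau_\ell}$. Choose a nondegenerate compact interval $\mathcal J$ on which the triples lie in $\Theta$ and $|\psi_0'|\ge c$.

For $y\in\mathcal J$, $\boldsymbol\xi\in\{\pm1\}^p$ and small $\gamma>0$, consider the prior with error rates $(a_y,1-b_y)$ and independent edges
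$$A_{ij}\sim\mathrm{Bernoulli}(y+\gamma\xi_i\xi_j).$$
If $\sum_i\xi_i=O_p(\sqrt p)$, then
$$\delta=y+O_p(1/p),\qquad\|\mathbf B-(A_e-y)_e\|=O_p(1).\tag{S.8}$$
Given $\boldsymbol\xi$, the prior mean of $\psi$ is $\psi_0(y)+\gamma q(y,\gamma)$, where $q$ is a polynomial of bounded degree and coefficients. Its prior variance is $O(p^{-2})$, by (F1). After averaging over $\mathbf A$, the $S_e$ are independent with laws
$$\pi+\gamma\xi_i\xi_j\{\mathrm{Bin}(2,b_y)-\mathrm{Bin}(2,a_y)\}.\tag{S.9}$$
In each part we bound the error probability under priors that give the stated class probability tending to one.

*(i)* Choose $\theta<1$ so close to one that, for all $y\in\mathcal J$, the number $\theta_y=\theta/R_y$ satisfies
$$\theta_y>1,\qquad\theta_y+\theta_y^{-1}>R_y+R_y^{-1}+\varepsilon/2.$$
Take $\gamma=\theta_y\sigma_y/\sqrt p$, and draw $\boldsymbol\xi$ uniformly.

Given $\boldsymbol\xi$, the matrix $\mathbf M=(A_e-y)_e/(\sigma_y\sqrt p)$ has mean $\theta_y(\boldsymbol\xi\boldsymbol\xi^{\mathsf T}-\mathbf I)/p$ and entry variances $\{1+O(p^{-1/2})\}/p$. Centering its entries and rescaling them to variance $1/p$ changes it by $O(1)$ in the Frobenius norm. By (F2) and (S.1), Lemma 2 applies with $\ell=\theta_y$ and $\nu=1$. Since $z=m(z)+1/m(z)$, its root is $z_0=\theta_y+\theta_y^{-1}$. By (S.8), the prior probability of $\mathcal M_p(\varepsilon)$ tends to one.

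Let $\mathbb Q_y$ be the marginal law of $\mathbf S$, and let $\boldsymbol\xi'$ be an independent copy of $\boldsymbol\xi$. By (S.9) and (2), the density of $\mathbb Q_y$ with respect to $\pi^{\otimes N}$ has second moment
$$\mathbb E\prod_{i<j}\Big(1+\frac{\theta^2}p\xi_i\xi_j\xi_i'\xi_j'\Big)\le\mathbb E\exp\Big\{\frac{\theta^2}{2p}\Big(\sum_i\xi_i\xi_i'\Big)^2\Big\}=\mathbb E\cosh^p\!\Big(\frac{\theta Z}{\sqrt p}\Big)\le(1-\theta^2)^{-1/2}=:K,$$
where $Z$ is standard normal.

Fix $n\ge4K$ distinct points $y_j\in\mathcal J$, and $d>0$ such that the values $\psi_0(y_j)$ are at least $4d$ apart. The events $E_j=\{|\hat\psi-\psi_0(y_j)|<2d\}$ are disjoint. The Cauchy–Schwarz inequality gives $\sum_j\mathbb Q_{y_j}(E_j)^2\le K$, so $\mathbb Q_{y_j}(E_j)\le1/2$ for some $j$. Since $\psi\to\psi_0(y_j)$ in probability under the $j$th prior, (i) follows.

*(ii)* Fix $\boldsymbol\xi$ with $|\sum_i\xi_i|\le1$. By (S.8),
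$$\rho\ge\boldsymbol\xi^{\mathsf T}\mathbf B\boldsymbol\xi/p=\gamma p+O_p(1).\tag{S.10}$$
Take $\gamma=K_1r/p$ with $K_1=2+\sup_\Theta(R+R^{-1}+\varepsilon)$. This is small if $c_0$ is small. By (S.10), the prior concentrates on $\mathcal M_p(\varepsilon)\cap\{\rho\ge r\}$.

Compare two points $y$ and $y+c_1/r$ of $\mathcal J$. The laws (S.9) have atoms bounded below, and differ by $O(\gamma c_1/r)$. The Kullback–Leibler divergence between the two laws of $\mathbf S$ is thus at most $CN\gamma^2c_1^2/r^2\le CK_1^2c_1^2$. By Pinsker's inequality, we may fix $c_1$ so that their total variation distance is at most $1/4$.

For all small $c_0$, the two prior means of $\psi$ differ by at least $4d/r$, where $d>0$ does not depend on $c_0$. Under one of the priors, $\hat\psi$ therefore misses the prior mean by at least $2d/r$ with probability at least $3/8$. The probability that $\psi$ is further than $d/r$ from that mean is at most $Cc_0^2/d^2$, which is below $1/8$ for small $c_0$. This proves (ii).

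*(iii)* Use the same $\boldsymbol\xi$, two fixed distinct values of $y$, and $\gamma=\gamma_0/\kappa_y$ for a small constant $\gamma_0$. Under both priors, the $Y_{ij}$ are independent $\mathrm{Bernoulli}(\mu+\gamma_0\xi_i\xi_j)$ variables. The two prior means of $\psi$ stay a fixed distance apart, and the prior variances vanish. By (S.10), both priors concentrate on $\{\rho\ge\gamma_0p/2\}$. This proves (iii). $\square$

### Proof of Theorems 2 and 3

By Lemma 4, it suffices to show that $\hat t-t=O_p(1/\rho)$. For uniformity, it is enough that every sequence of models in $\mathcal M_p(\varepsilon)$ has a subsequence along which this holds. We may therefore assume the convergence required in Lemma 3.

*Step 1: fixing $\tilde\pi$.* We use Le Cam's discretization device. The empirical frequencies equal $\pi+O_p(1/p)$. With probability tending to one, $\tilde\pi$ is thus one of at most nine deterministic laws, each within $O(p^{-3/4})$ of $\pi$. Run the procedure with each of these, generating the synthetic counts from common uniform variables. On this event the actual error is at most the largest of the nine errors. So we may take $\tilde\pi$ to be deterministic, and then $\mathbf S$, $\tilde{\mathbf S}$ and $\mathbf U$ are independent.

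*Step 2: the weights carry bounded noise.* For $x\in[0,1]$, let $\mathbf S^x$ equal $S_e$ where $U_e<x$ and $\tilde S_e$ elsewhere. Its coordinates are independent, with atoms bounded below uniformly in $x$. Conditioning on $U_e=x$ and applying Lemma 1,
$$\mathbb E\sum_eW_{e,s}^2\le\int_0^1\mathbb E\sum_e\{\mathrm{osc}_eF(\mathbf S^x)\}^2\,dx\le C.$$
In particular, $\sum_eW_{e,s}=O_p(p)$.

Given $(\mathbf U,\tilde{\mathbf S})$, the weight $W_{e,s}$ depends only on the $S_{e'}$ with $U_{e'}<U_e$. Given $(\mathbf U,\mathbf S)$, it depends only on the $\tilde S_{e'}$ with $U_{e'}>U_e$. For bounded $f$, the two sums below are therefore martingales, in increasing and decreasing order of $U_e$ respectively. Their second moments are bounded, so
$$\sum_eW_{e,s}\{f(S_e)-\mathbb Ef(S_e)\}=O_p(1),\qquad\sum_eW_{e,s}\{f(\tilde S_e)-\mathbb Ef(\tilde S_e)\}=O_p(1).\tag{S.11}$$

*Step 3: the weights carry signal.* Replace the synthetic counts by the observed ones, in increasing order of $U_e$. The increments of $F$ telescope, giving
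$$F(\mathbf S)-F(\tilde{\mathbf S})=\sum_{s=1}^2\sum_eW_{e,s}\{I(S_e=s)-I(\tilde S_e=s)\}.$$
Use (1), (S.11) and $\{\pi(s)-\tilde\pi(s)\}\sum_eW_{e,s}=O_p(p^{1/4})$ to obtain
$$F(\mathbf S)-F(\tilde{\mathbf S})=\sum_{s=1}^2\{P_1(s)-P_0(s)\}\sum_eW_{e,s}B_e+O_p(p^{1/4}).$$
By Lemma 3, $\max_s|\sum_eW_{e,s}B_e|\ge c\rho$ with probability tending to one.

*Step 4: conclusion.* We have $\mathbb EX_e=\mu+\kappa B_e$ and $\mathbb Eh_e=0$, while $\bar X-\mu$ and $\bar h$ are $O_p(1/p)$. Hence Step 2 gives, for $s=1,2$,
$$\sum_eW_{e,s}(X_e-\bar X)=\kappa\sum_eW_{e,s}B_e+O_p(1),\qquad\sum_eW_{e,s}(h_e-\bar h)=O_p(1).$$
For the selected $s$, the first sum has modulus at least $c\rho$ with probability tending to one. By (3), $\hat t-t$ is the second sum divided by the first, and so is $O_p(1/\rho)$. $\square$

### Proof of Theorem 4

*Step 1: the weights.* We show that
$$|D|=\tfrac12\kappa\rho\{1+o_p(1)\},\qquad\max_e|w_e|=o_p(1),\qquad\tfrac14-o_p(1)\le\sum_ew_e^2\le\tfrac12.\tag{S.12}$$
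Write the pilot matrix as $\eta\kappa\mathbf B+\mathbf E$, where
$$E_e=\{J_e(X_e-\mu)-\eta\kappa B_e\}-(\bar X_J-\mu)J_e.$$
Since $\sum_eB_e=0$, we have $\bar X_J-\mu=O_p\{(\eta N)^{-1/2}\}$. By (F3), $\|\mathbf J\|=O_p(\eta p)$, and
$$\|\mathbf E\|+\|(J_eB_e)_e-\eta\mathbf B\|=O_p(\sqrt{\eta p})=o_p(\eta\rho).$$
The eigenvalue belonging to $\mathbf u$ therefore has modulus $\eta\kappa\rho\{1+o_p(1)\}$, and $|\mathbf u^{\mathsf T}\mathbf B\mathbf u|=\rho\{1+o_p(1)\}$. Each row of the pilot matrix has length at most $\eta\sqrt p+\|\mathbf E\|$, so the eigenvector equation gives
$$\|\mathbf u\|_\infty^2=O_p(p\log p/\rho^2).$$
The Cauchy–Schwarz inequality gives $\bar u=O_p(1/p)$, and $\sum_eJ_eB_e=O_p(\sqrt\eta\,p)$. The first two claims in (S.12) follow, because
$$D/\kappa=\tfrac12\mathbf u^{\mathsf T}\{\mathbf B-(J_eB_e)_e\}\mathbf u+\bar u\sum_eJ_eB_e.$$
The upper bound on $\sum_ew_e^2$ holds because centering reduces a sum of squares.

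For the lower bound, let $n=\lfloor\rho/\sqrt p\rfloor$. Then $n/\log p\to\infty$ and $n\|\mathbf u\|_\infty^2=o_p(1)$. For two vertex sets $I,I'$ of size $n$, Hoeffding's inequality gives
$$\mathbb P\Big(n^{-2}\sum_{i\in I,\,j\in I'}J_{ij}>\eta+x\Big)\le e^{-x^2n^2}.$$
Take $x=2\sqrt{(\log p)/n}$. A union bound over at most $p^{2n}$ choices shows that all these averages are $o_p(1)$ simultaneously. A probability vector with entries at most $1/n$ is a convex combination of uniform distributions on $n$-element sets. Applying this to $(u_i^2)$ yields $\sum_{i,j}J_{ij}u_i^2u_j^2=o_p(1)$.

It follows that the matrix $(w_e)_e$ is within $o_p(1)$, in the Frobenius norm, of $\mathbf W_0=\mathbf u\mathbf u^{\mathsf T}-\bar u\mathbf 1\mathbf 1^{\mathsf T}$. This matrix has rank at most two, and $\mathbf 1^{\mathsf T}\mathbf B\mathbf 1=0$. Therefore
$$|\mathbf u^{\mathsf T}\mathbf B\mathbf u|=|\mathrm{tr}(\mathbf W_0\mathbf B)|\le\sqrt2\,\rho\,\|\mathbf W_0\|_F.$$
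Thus $2\sum_ew_e^2\ge1/2-o_p(1)$, which completes (S.12).

*Step 2: normality.* Let $\mathcal G$ be generated by $\mathbf J$ and the pilot observations. The $w_e$ and $L_e$ are $\mathcal G$-measurable. Given $\mathcal G$, the remaining observations are independent with their original laws. Since $\sum_ew_e=0$,
$$\hat D=D+O_p(1),\qquad\hat t-t=\hat D^{-1}\sum_ew_eh_e=O_p(1/\rho).$$
Lemma 4 gives the stated rate and the expansion
$$\widehat C_H-C_H=\sum_e(K_e\mathring X_e+L_eh_e)+o_p(1/\rho).\tag{S.13}$$
By (S.12),
$$\sum_e(K_e^2+L_e^2)=O_p(\rho^{-2}),\qquad\max_e(|K_e|+|L_e|)=o_p(1/\rho).\tag{S.14}$$

With $q=\mathbb EX_e\in\{a,b\}$, we have
$$h_e=(Y_e-q)(Y_{e,*}-q)+(2q-t)\mathring X_e,$$
and the two terms are uncorrelated. A non-pilot summand in (S.13) therefore has conditional variance $\Omega_e(q)$.

On pilot pairs, $K_e$ and $L_e$ take deterministic values of order $p^{-2}$. The pilot part of (S.13) thus has mean zero and variance $O(\eta p^{-2})=o(\rho^{-2})$. The pilot part of (8) is likewise $O_p(\eta p^{-2})$. If $(\rho\phi)^{-1}=O_p(1)$, then (S.14) and the Berry–Esseen inequality, applied conditionally on $\mathcal G$, give $(\widehat C_H-C_H)/\phi\to_d\mathcal N(0,1)$.

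*Step 3: the variance estimator.* Let $\hat L_e$ be the estimated version of $L_e$. Lemma 4 and $\hat D/D\to_p1$ give
$$\sum_e\{(\hat K_e-K_e)^2+(\hat L_e-L_e)^2\}=o_p(\rho^{-2}).$$
Also $(X_e-\hat a)/(\hat b-\hat a)=A_e+\mathring X_e/\kappa+o_p(1)$, uniformly in $e$. By (S.14) and the Cauchy–Schwarz inequality,
$$\hat\phi^2-\phi^2=\kappa^{-1}\sum_e\mathring X_e\{\Omega_e(b)-\Omega_e(a)\}+o_p(\rho^{-2}).$$
The pilot terms total $O_p(\eta p^{-2})$. The other terms are conditionally centered, with total conditional variance at most $C\sum_e(K_e^2+L_e^2)^2=o_p(\rho^{-4})$. Hence $\hat\phi^2=\phi^2+o_p(\rho^{-2})=O_p(\rho^{-2})$, and Slutsky's lemma gives the studentized limit.

*Step 4: nondegeneracy.* Since $\sum_ew_e=0$,
$$\phi^2\ge c\sum_eL_e^2\ge c\chi^2D^{-2}\sum_ew_e^2.$$
By (S.12), $|\chi|\ge c$ therefore implies $(\rho\phi)^{-1}=O_p(1)$. Differentiating (6) gives
$$\chi=-\kappa^{-1}\sum_e\{\delta(1-A_e)+(1-\delta)A_e\}\,\partial_eC_H(\mathbf A).$$
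If all marks equal one, then $\partial_eC_H(\mathbf A)\ge0$ and $\sum_eA_e\,\partial_eC_H(\mathbf A)=kC_H$. Thus $|\chi|\ge k(1-\delta)C_H/\kappa$, which proves the last assertion. $\square$
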